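\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\bp{\mathbf p}
\def\cA{\mathcal A}
\def\EE{\mathcal E}
\def\HH{\mathcal H}
\def\eps{\epsilon}

\title{Belief-Free Incentive-Aware Recommender Systems\\ with Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online platforms learn about products (``arms'') from users (``agents'') who accept a recommendation only if its expected reward covers an opportunity cost. Dai, Xu, Qi and Jordan proposed to sustain exploration by publishing past rewards while concealing the arms that produced them. Their incentive guarantee depends on assumptions about the agents' beliefs. With $m$ arms and $T$ agents, their regret bound is $L^*+O(\sqrt{mT\ln(mT)})$, where $L^*=\Omega(m^5\ln T+m/\lambda^2)$ and $\lambda$ is the margin by which one known arm exceeds the cost.
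We give a policy that satisfies the incentive constraint exactly, for every belief about the unknown arms and after every history, with regret $O(\sqrt{mT}+m/\lambda)$. Binary rewards are published in full, and other rewards as unbiased binary ratings. A matching lower bound holds even for a designer who knows the agents' common prior and may withhold everything. Publishing arm identities, or raw rewards of arbitrary distribution, forces linear regret under the same requirement. The policy can be made ex-post fair, and a variant attains the same rate when the costs and the margin are private.
\end{abstract}

\section{Introduction}

A platform that connects users with products acts as a \emph{designer}. It must try unfamiliar products in order to learn their value, but it cannot compel anyone to try them. A user follows a recommendation only when she expects it to be worth her \emph{opportunity cost}. What she expects depends on the reviews that the platform has published and on her own prior opinion, which the platform rarely knows.

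Dai, Xu, Qi and Jordan \cite{dai} modeled this situation as a bandit problem with $m$ arms and $T$ agents. The mean reward $\mu_1$ of the first arm is known and exceeds the cost $c_*$ by $\lambda=\mu_1-c_*>0$. The designer discloses past rewards but not arm identities. Their main result states that the adaptive recommendation policy (ARP) meets the agents' incentives and has regret
\begin{equation}\label{eq:arp}
L^*+O\big(\sqrt{mT\ln(mT)}\big),
\end{equation}
where $L^*$ is the length of an initial sampling step. Their choice of sample size gives
\begin{equation}\label{eq:Lstar}
L^*\ \ge\ \max\left\{\frac{8m}{\lambda^2}\ln\frac{20m}{\lambda},\ \frac{16m^5\ln T}{(\tau\rho)^2}\right\},
\qquad \rho=\min_i\P(\mu_i\ge c_*+\tau),
\end{equation}
where $\tau\in(0,1-c_*)$ is a parameter and $\rho$ is computed under the agents' prior. Beliefs enter their incentive proof twice: an agent is taken to value an untried arm at the historical average reward, and $\rho$ must be positive and known. Without such assumptions the guarantee fails. If the first rewards are high, for example, ARP announces that it will explore with probability one, and an agent who distrusts the new arm declines.

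In this paper we remove these assumptions and obtain the optimal regret. We consider the same two scenarios as \cite{dai}. In the first, the cost is \emph{known}. We require that every agent be willing to follow, whatever she believes about arms $2,\dots,m$ and whatever history she sees. This may appear incompatible with learning. If arm 2 is best, the designer must eventually serve it almost always, including to agents who are certain that it is poor. The difficulty is resolved by keeping alive a small chance that arm 1 is being served. A skeptical agent then attributes good reviews to arm 1, and infers from bad reviews that any trial of arm 2 has probably ended. We construct a \emph{credit-based recommendation policy} (CRP) for which this reasoning holds exactly along every sequence of reviews.

In the second scenario the costs are \emph{private}. The modified policy of \cite{dai} for this case, MARP, has no incentive guarantee. We show that CRP has one, and that a modification of CRP matches the known-cost regret even when refusals are counted as losses.

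The model suits services in which a user experiences the outcome without seeing what produced it, such as ranking rules for a feed or dispatch rules for rides.

\subsection{Related Work}

\paragraph{Incentivized Exploration.}
The subject began with Kremer et al.\ \cite{kremer} and Che and H\"orner \cite{che}. Mansour et al.\ \cite{mansour} and Sellke and Slivkins \cite{sellke} treat stochastic rewards under a common prior, Li et al.\ \cite{li} add covariates, and Immorlica et al.\ \cite{immorlica} disclose selected subhistories. Pooling exploration with exploitation is an idea from this literature. In most of it, agents see arm identities and may choose any arm, so the guarantees are not formally comparable with ours. The closest work is \cite{dai}, from which we take the model, the information design and the fairness criterion.

\paragraph{Unknown and Conflicting Priors.}
Ramalingam et al.\ \cite{ramalingam} obtain an approximate equilibrium without knowing the priors, provided that agents are uncertain about their arrival times and regard each arm as possibly optimal. Chakarov et al.\ \cite{chakarov} study collections of priors and undominated actions for deterministic rewards. Our agents can only accept or decline. For them our guarantee is exact, allows known arrival times, and covers agents who rule out that any new arm is good.

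\paragraph{Conservative Bandits.}
Wu et al.\ \cite{wu} keep the cumulative reward above a baseline, with high probability or in expectation. They determine the regret to be $\sqrt{mT}+m/\lambda$ up to logarithmic factors, and our lower bound adapts their argument. Sample-path and stage-wise versions appear in \cite{du,moradipari}, and Bahar et al.\ \cite{bahar} study a related Bayesian constraint. Using the surplus of a good arm to pay for exploration is a theme of these works. Their guarantees do not imply ours, because an agent with a mistaken belief sees histories that she considers extremely unlikely, and our constraint applies conditionally on those histories. Theorem~\ref{thm:transparent} shows that no deterministic policy can satisfy it with sublinear regret.

\paragraph{Sequential Methods.}
Our credit follows the recursion of Page's CUSUM statistic \cite{page}, and it is used in the spirit of Robbins's rule of staying with a winner \cite{robbins}. Moving away from a baseline as an advantage accumulates also appears in \cite{evendar}. Chang and Bloch \cite{chang} study an observer who sees outputs but not actions, with covertness as the goal. We use Tsallis-INF \cite{audibert,zimmert} as a subroutine. To our knowledge, the randomized credit and the posterior invariant of Lemma~\ref{lem:slot} are new.

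\subsection{Our Contributions}

\begin{itemize}
\item \emph{Belief-Free Incentives.} CRP satisfies the incentive constraint for every belief about the unknown arms, in every round and after every history (Theorem~\ref{thm:ic}). It uses neither a prior nor the horizon, and it can be made ex-post fair (Theorem~\ref{thm:fair}).
\item \emph{Minimax Regret.} On every instance the regret is
\[
O\big(\sqrt{mT}+m/\lambda\big)
\]
with an absolute constant (Theorem~\ref{thm:regret}). This removes the logarithm from Eq.~\eqref{eq:arp} and replaces the quantity in Eq.~\eqref{eq:Lstar} by $m/\lambda$. The rate is optimal for $\mu_1\in[1/4,3/4]$ (Theorem~\ref{thm:lower}).
\item \emph{Limits of Transparency.} Belief-free incentives force linear regret once agents can tell which past rewards came from the known arm (Theorem~\ref{thm:transparent}).
\item \emph{Private Costs.} With no information about costs, the regret including refusals is $O(\sqrt{mT}+m/\lambda+N_T(\lambda))$ for all $\lambda$ simultaneously, where $N_T(\lambda)$ is the number of agents whose cost exceeds $\mu_1-\lambda$ (Theorem~\ref{thm:private}).
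\end{itemize}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:known} treats known costs, Section~\ref{sec:bench} gives the lower bounds, and Section~\ref{sec:private} treats private costs. Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Interaction Protocol}

Let $\cA=\{1,\dots,m\}$ with $m\ge2$. The rewards $X_{i,t}\in[0,1]$ are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. The mean $b:=\mu_1\in(0,1)$ is known to the designer and the agents. Write $\mu^*=\max_i\mu_i$ and $\Delta=\mu^*-b$.

In round $t$ the designer chooses an arm $I_t$ and sends a message $\EE_t$. The agent either follows ($y_t=1$) and receives $X_{I_t,t}$, or declines ($y_t=0$). The designer observes her action and any reward received.

\subsection{Agent's Incentive}

Agent $t$ has a cost $c_t\in(0,1)$. She knows the policy and the round, and she follows if and only if
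\begin{equation}\label{eq:ic}
\E[X_{I_t,t}\mid\EE_t]\ge c_t
\end{equation}
under her belief. An \emph{environment} consists of reward distributions with $\mu_1=b$ and, for each round, a rule mapping the message to an action. A \emph{belief} is any distribution over environments. Beliefs may differ between agents and may be false. An agent who receives a message that her belief excludes may adopt any belief that allows it.

\begin{definition}\label{def:bf}
A policy is \emph{belief-free at cost $c_*$} if $\E[X_{I_t,t}\mid\EE_t]\ge c_*$ almost surely, in every environment and every round.
\end{definition}

By the tower property, such a policy satisfies Eq.~\eqref{eq:ic} under every belief whenever $c_t\le c_*$. It also remains belief-free if the messages are replaced by functions of themselves.

Dai et al.\ write the constraint with an additional conditioning on $I_t=i$, while stating that ARP does not disclose arm identities. We follow the latter convention: an agent sees a label for her recommendation, but not the arm behind it. Some concealment is unavoidable, since an agent who is sure that $\mu_i<c_t$ never accepts an offer known to be arm $i$.

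\subsection{Information Design for Recommendation}

After each accepted recommendation the designer publishes a \emph{rating} $Z_t\in\{0,1\}$, which equals one with probability $X_{I_t,t}$. Ratings of arm $i$ are therefore Bernoulli with mean $\mu_i$. For binary rewards the rating is the reward itself, and agents see the complete transparent message $\{(y_u,y_uX_{I_u,u}):u<t\}$ of \cite{dai}. Section~\ref{sec:bench} shows that general rewards cannot be published raw.

\subsection{Mechanism Design for Recommendation}\label{sec:slot}

Recommendations are made through \emph{slots}. A slot has a margin $\eps\in(0,b)$, a fixed distribution $\bp$ over $\cA$, and a secret \emph{credit} $B\ge0$, which is initially zero. One use of the slot proceeds as follows.
\begin{itemize}
\item If $B=0$, the use is \emph{idle} and serves arm 1. If the rating is one, then with probability $\eps/b$ the credit is set to a uniform draw from $(0,1-b]$. In all other cases it stays at zero.
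\item If $B>0$, the use is \emph{live} and serves an arm drawn from $\bp$. After rating $Z$, the credit becomes $\max\{B+Z-b,0\}$.
\end{itemize}
A maximal run of live uses is a \emph{trial}. For example, take $b=1/2$ and $\eps=1/10$. A positive idle rating then starts a trial with probability $1/5$, and the trial lasts until its negative ratings outnumber its positive ones.

The designer may open new slots and close old ones. On closing a slot, she publishes which of its uses were live and which arms they served, and she never uses it again. The message $\EE_t$ is the whole \emph{public record}. It contains all past actions and ratings, the data of closed slots, and all scheduling decisions, including each slot's parameters and the slot offered in round $t$.

\subsection{Designer's Objective}

For a fixed environment, define
\[
R_T=\E\sum_{t=1}^T y_t(\mu^*-\mu_{I_t}),\qquad
\bar R_T=\E\sum_{t=1}^T(\mu^*-y_t\mu_{I_t}).
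\]
The first is the regret of \cite{dai}, taken in expectation. The second also charges for refusals, and the two agree when every agent follows.

For fairness, let $\alpha_t$ be the number of earlier visits of agent $t$, let $\beta_t$ be the number of those on which she received a reward below her cost, and let $\gamma_t\in[0,1]$ be her tolerance. Following \cite{dai}, a policy is \emph{ex-post fair} if
\begin{equation}\label{eq:fair}
\frac{\beta_t+\mathbf 1\{\mu_{I_t}<c_t\}}{\alpha_t+1}\le\gamma_t\qquad\text{for all }t.
\end{equation}
Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\section{Optimal Policy Under Known Opportunity Costs}\label{sec:known}

Suppose that $c_t\le c_*$ for all $t$, where $c_*\in(0,b)$ is known, and let $\lambda=b-c_*$.

\subsection{Credit-Based Recommendation Policy}

CRP has one parameter $\eps_0\in(0,1]$, which we set to $\lambda$ when the cost is known. It runs in phases $r=0,1,\dots$. Phase $r$ has margin $\eps_r=2^{-r}\eps_0$, lasts $\lceil m/\eps_r^2\rceil$ rounds, and runs Algorithm~\ref{alg:crp} from scratch. A \emph{step} of the algorithm is one accepted recommendation. If an agent declines, the same offer is made to the next agent. All slots are closed when a phase ends.

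We write INF for Tsallis-INF with importance-weighted estimates, run on ratings. We use the following guarantee \cite[Theorem 1]{zimmert}. Let an adversary choose rewards $z_{i,t}\in[0,1]$ for $m$ actions, depending on its own randomness and on the past choices $J_1,\dots,J_{t-1}$ of INF. Then for every action $i$ and every $h\ge1$,
\begin{equation}\label{eq:inf}
\E\sum_{t=1}^h(z_{i,t}-z_{J_t,t})\le4\sqrt{mh}+1\le5\sqrt{mh}.
\end{equation}

Each arm $i$ receives a \emph{permanent slot}, also called $i$, whose distribution is concentrated on that arm. If $\mu_i>b$, this slot eventually stays live forever. Once that has happened for the best arm, INF can be run on the permanent slots. The policy therefore begins with a screening step that brings this about with high probability.

A permanent slot is \emph{warm} once some block of its consecutive ratings has satisfied $\sum(Z-b)\ge1/\eps$. An arm is \emph{resolved} once its slot is warm or the arm has been \emph{dismissed} by a test below. Dismissal only ends the screening of an arm, and its slot remains available to INF.

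\begin{algorithm}[ht]
\caption{One phase of CRP with margin $\eps$}\label{alg:crp}
\begin{algorithmic}[1]
\State \textbf{Step 1 (Input):} If $\eps\ge b$, run INF directly on the arms for the whole phase. Otherwise open the $m$ permanent slots and set $s=1$. All slots have margin $\eps$.
\State \textbf{Step 2 (Screening):}
\While{$s\ge4\eps$ and some arm is unresolved}
\State Set $n=\lceil100/(\eps s)\rceil$ and $\ell=\sqrt{s/\eps}$. Use each permanent slot $n$ times.
\State Run a fresh copy of INF on the permanent slots for $mn$ steps.
\State Let the \emph{sponsor} $j$ be the slot chosen in a uniformly random one of these $mn$ steps.
\State Make $16m$ attempts, each on the first unresolved arm, stopping early if none is left.
\State Set $s=s/2$.
\EndWhile
\State \textbf{Step 3 (Exploration-exploitation):} Run a fresh copy of INF on the permanent slots.
\end{algorithmic}
\end{algorithm}

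An \emph{attempt} on arm $i$ has three parts.
\begin{enumerate}
\item[(a)] Use slot $i$ another $n$ times. If it is now warm, end the attempt.
\item[(b)] Open a new slot concentrated on arm $i$, use it $n$ times, and close it. Let $\xi_1,\xi_2,\dots$ be its live ratings. Dismiss $i$ if $\sum_{k\le q}(b-s\ell-\xi_k)\ge1/s$ for some $q$.
\item[(c)] If $i\ne j$, open a new slot with weight $1/(2\ell)$ on $i$ and the rest on $j$, use it $n$ times, and close it. Let $N=\lceil\ell/s^2\rceil$. Dismiss $i$ if both arms gave at least $N$ live ratings and the average of the first $N$ from $j$ exceeds that of the first $N$ from $i$ by at least $s$.
\end{enumerate}
Part (a) resolves good arms and part (b) resolves very poor ones. Arms in between would have short trials on their own, so in part (c) the sponsor keeps the credit positive while they are sampled.

\subsection{Incentive Guarantee}

\begin{theorem}\label{thm:ic}
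For every $\eps_0\in(0,1]$, every environment, every round $t$ and every message of positive probability, CRP satisfies
\[
\E[X_{I_t,t}\mid\EE_t]\ \ge\ \mu_1-\min\big\{\eps_0,\ 2\sqrt{m/t}\big\}.
\]
In particular, CRP with $\eps_0=\lambda$ is belief-free at cost $c_*$.
\end{theorem}

The theorem has no failure probability. Its proof follows a skeptical agent's posterior for the credit and shows that two properties survive every rating. Her probability that the slot is live stays below the level she can tolerate, and the tail of the credit decays at least exponentially. A negative rating is evidence of a trial, but by the second property it also ends enough trials to offset that evidence.

\subsection{Ex-Post Fairness}

We use the safeguard of \cite{dai}. Let $\HH(t)$ be the event $(\beta_t+1)/(\alpha_t+1)\le\gamma_t$. When $\HH(t)$ fails, \emph{guarded CRP} openly serves arm 1 and leaves all slots unchanged. It coincides with CRP if $\gamma_t\equiv1$.

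\begin{theorem}\label{thm:fair}
Suppose, as in \cite{dai}, that every arriving agent has $\beta_t\le\gamma_t\alpha_t$. Then guarded CRP satisfies Eq.~\eqref{eq:fair} with probability one. Theorem~\ref{thm:ic} holds for guarded CRP whenever $\HH(t)$ is determined by the public record, and in particular for binary rewards with a fixed schedule of visits and tolerances.
\end{theorem}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:regret}
For every $\eps_0\in(0,1]$, every environment and every $T$, CRP has $R_T\le C(\sqrt{mT}+m/\eps_0)$. In particular, with $\eps_0=\lambda$ all agents follow, whatever their beliefs, and
\[
\bar R_T=R_T\le C\left(\sqrt{mT}+\frac m\lambda\right).
\]
For guarded CRP, the bound on $R_T$ increases by $\Delta$ times the expected number of rounds in which $\HH(t)$ fails.
\end{theorem}

The bound in Eq.~\eqref{eq:arp} is stated for $\gamma_t\equiv1$, in which case the last term vanishes. The gain over ARP is not only in the analysis. ARP samples every arm a prescribed number of times, so on instances with constant gaps its regret after the sampling step is at least a constant multiple of the right side of Eq.~\eqref{eq:Lstar}.

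\section{Benchmark Recommendation Policies}\label{sec:bench}

We compare CRP with policies that disclose more and with policies that face weaker requirements.

\subsection{Full Transparency}

\begin{theorem}\label{thm:transparent}
Consider a policy that is belief-free at cost $c_*\in(0,b)$ and whose messages contain all past rewards. In each of the following cases, some instance has $R_T\ge(1-b)c_*T/b$ for all $T$ when all agents follow.
\begin{enumerate}
\item[(i)] Rewards are binary and the messages also contain the past arm identities.
\item[(ii)] Rewards are binary and the policy is deterministic.
\item[(iii)] All reward distributions on $[0,1]$ are allowed.
\end{enumerate}
\end{theorem}

Thus concealment, randomization and some processing of general rewards are each necessary.

\subsection{The Role of Incentives}

Without incentives the minimax regret is of order $\sqrt{mT}$ \cite{auer,audibert}. The term $m/\lambda$ is needed as soon as agents may decline, even if they share one known prior.

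\begin{theorem}\label{thm:lower}
Let $b\in[1/4,3/4]$ and $c_t\equiv b-\lambda$ with $\lambda\in(0,b)$. Suppose that the agents share a prior over reward distributions with mass at least $1-\lambda$ on the binary instance $\mu_2=\dots=\mu_m=b-1/8$. For every $T$ and every policy, with any messages, some binary instance with $\mu_1=b$ has
\[
\bar R_T\ \ge\ \frac1C\min\left\{T,\ \sqrt{mT}+\frac m\lambda\right\}.
\]
\end{theorem}

Since $\bar R_T\le T$ always, Theorems~\ref{thm:regret} and~\ref{thm:lower} match. In the worst case, publishing every rating and satisfying every belief costs only a constant factor more than satisfying a single prior with the best possible messages.

\section{Optimal Policy Under Private Opportunity Costs}\label{sec:private}

\subsection{Modified Credit-Based Recommendation Policy}

Now let $c_1,c_2,\dots$ be an arbitrary fixed sequence that the designer does not know. She can run CRP with $\eps_0=1$, which needs no information about costs. She can also treat refusals as a sign that the margin is too large. The \emph{modified} policy, MCRP, is CRP with $\eps_0=1$ and one extra rule: phase $r$ ends early as soon as $\lceil m/\eps_r\rceil$ agents have declined during it.

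\subsection{Performance Analysis}

\begin{theorem}\label{thm:private}
Let $N_T(\lambda)=|\{t\le T:c_t>\mu_1-\lambda\}|$. The following hold for all costs, beliefs, reward distributions and horizons.
\begin{enumerate}
\item[(i)] Under CRP with $\eps_0=1$, agent $t$ follows whenever $c_t\le\mu_1-2\sqrt{m/t}$, and $R_T\le C\sqrt{mT}$.
\item[(ii)] Under MCRP,
\[
\bar R_T\le C\inf_{0<\lambda\le1}\left\{\sqrt{mT}+\frac m\lambda+N_T(\lambda)\right\}.
\]
\end{enumerate}
\end{theorem}

If all costs are at most $\mu_1-\lambda$ for an unknown $\lambda$, part (ii) attains the lower bound of Theorem~\ref{thm:lower}.

The analysis of MARP in \cite{dai} concerns $R_T$, which is zero when every agent declines. The bound stated there has order $\sqrt{T\ln m}$, but its proof treats importance-weighted estimates as lying in $[0,1]$. When all agents follow, the bandit lower bound of \cite{auer} applies, so the order $\sqrt{mT}$ in part (i) cannot be improved for $T\ge m$.

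\section{Discussion}\label{sec:disc}

In the model of \cite{dai}, a designer can publish every rating, know nothing about the agents' opinions, and still learn at the minimax rate. The incentive proof uses only the slots, so it applies to any scheduling rule based on the public record.

The results have limits. Agents must agree on $\mu_1$ and regard rewards as stationary, and they condition only on the message, so private observations of raw nonbinary rewards are not covered. The regret bounds hold in expectation, and our constants are large. It would be useful to know how much disagreement about $\mu_1$ can be tolerated, and for which parametric families raw rewards can be published at the same rate.

\appendix
\section{Technical Proofs}

Fix an environment. When a slot is opened, we may draw its whole infinite \emph{trajectory} of credits, arms and ratings in advance, independently of everything else given its parameters. Each use reads the next entry. The \emph{live mean} of a slot is $v=\sum_ip_i\mu_i$, and its successive live ratings are i.i.d.\ Bernoulli with mean $v$.

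\subsection{Proof of Theorem~\ref{thm:ic}}

\begin{lemma}\label{lem:slot}
For every live mean $v\in[0,1]$ and every $k\ge0$, the ratings of a slot with margin $\eps$ satisfy
\[
\P(Z_{k+1}=1\mid Z_1,\dots,Z_k)\ge b-\eps .
\]
\end{lemma}

\begin{proof}
Let $c=b-\eps>0$. If $v\ge c$, both kinds of use have mean at least $c$. Suppose that $v<c$, and set
\[
\pi=\frac{b-c}{b-v}\in(0,1),\qquad\kappa=\frac{c-v}{c(1-b)} .
\]
Then $\pi v+(1-\pi)b=c$, or equivalently $(1-\pi)\eps=\pi(c-v)$. Let $G(u)=\P(B>u\mid Z_1,\dots,Z_k)$, where $B$ is the credit after $k$ uses. We prove by induction that
\begin{equation}\label{eq:inv}
G(0)\le\pi\qquad\text{and}\qquad e^{\kappa u}G(u)\text{ is nonincreasing on }[0,\infty).
\end{equation}
This suffices. Indeed, with $g=G(0)$, the next rating is one with probability $w=gv+(1-g)b$, which lies in $[c,b]$ when $g\le\pi$.

For $k=0$ we have $G\equiv0$. Assume Eq.~\eqref{eq:inv}, and let $\tilde G$ be the tail function after one more rating. The ratios
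\[
\frac g{1-w}=\frac{g}{1-b+g(b-v)},\qquad\frac w{1-g}=b+\frac{vg}{1-g}
\]
are nondecreasing in $g$, and $w=c$ at $g=\pi$. Hence
\begin{equation}\label{eq:ratios}
\frac g{1-w}\le\frac\pi{1-c},\qquad\frac{1-g}w\ge\frac{1-\pi}c .
\end{equation}

\emph{The rating is zero.} Bayes' rule gives $\tilde G(u)=\frac{1-v}{1-w}G(u+b)$, so the monotonicity is preserved. By Eqs.~\eqref{eq:inv} and~\eqref{eq:ratios},
\[
\tilde G(0)\le\frac{1-v}{1-w}\,g\,e^{-\kappa b}
\le\pi\,\frac{1-v}{1-c}\,e^{-\kappa b}
\le\pi\exp\left(\frac{c-v}{1-c}-\frac{(c-v)b}{c(1-b)}\right)\le\pi,
\]
where the last inequality holds because $b(1-c)\ge c(1-b)$.

\emph{The rating is one.} An idle use gives rating one and starts a trial with probability $b\cdot\eps/b=\eps$. Therefore
\[
\tilde G(u)=
\begin{cases}
\dfrac{gv}w+\dfrac{(1-g)\eps}w\left(1-\dfrac u{1-b}\right),&0\le u\le1-b,\\[2ex]
\dfrac vw\,G(u-1+b),&u\ge1-b,
\end{cases}
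\]
and the two expressions agree at $u=1-b$. By Eq.~\eqref{eq:ratios}, $1-\tilde G(0)=(1-g)c/w\ge1-\pi$, so $\tilde G(0)\le\pi$. On $(0,1-b)$,
\[
-\tilde G'(u)=\frac{(1-g)\eps}{w(1-b)}\ge\frac{(1-\pi)\eps}{c(1-b)}=\kappa\pi\ge\kappa\tilde G(u).
\]
Thus $e^{\kappa u}\tilde G(u)$ is nonincreasing on $[0,1-b]$. It is nonincreasing on $[1-b,\infty)$ by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
We show that in every round $t$ of a phase with margin $\eps$,
\begin{equation}\label{eq:phaseic}
\E[X_{I_t,t}\mid\EE_t]=\E[\mu_{I_t}\mid\EE_t]\ge b-\eps .
\end{equation}
This is trivial for $\eps\ge b$, so let $\eps<b$.

We claim that, given the public record, the trajectories of the open slots are independent, and each has its original law conditioned on its own published ratings. This follows by induction on the entries of the record. A scheduling decision or an agent's action is a function of the current record and fresh randomness, so it leaves the conditional law unchanged. Opening a slot adds an independent factor. Publishing a rating conditions one factor, which the record has already specified. Closing a slot conditions one specified factor and then removes it.

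The record specifies the slot offered in round $t$. By the claim, $\E[\mu_{I_t}\mid\EE_t]$ is the probability that the next rating of this slot is one, given its own past ratings. Lemma~\ref{lem:slot} now gives Eq.~\eqref{eq:phaseic}.

Finally, if round $t$ lies in phase $r$, then $t\le\sum_{k\le r}2m/\eps_k^2\le4m/\eps_r^2$. Hence $\eps_r\le\min\{\eps_0,2\sqrt{m/t}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fair}}

\begin{proof}
If $\HH(t)$ holds, Eq.~\eqref{eq:fair} holds for any arm. Otherwise $\mu_{I_t}=b>c_t$, and the left side of Eq.~\eqref{eq:fair} is $\beta_t/(\alpha_t+1)\le\gamma_t$. When $\HH(t)$ is determined by the record, a guarded round adds only a scheduling decision, an action and possibly an independent rating of arm 1. The claim in the preceding proof is unaffected, and the guarded round itself has conditional mean $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

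We use the following standard bound. If $\xi_k\in[0,1]$ are i.i.d.\ with mean at least $a+d$, where $d>0$, then for $h>0$,
\begin{equation}\label{eq:ville}
\P\Big(\exists q:\ \sum_{k\le q}(a-\xi_k)\ge h\Big)\le e^{-8dh}.
\end{equation}
Indeed, $\exp(8d\sum_{k\le q}(a-\xi_k))$ is a supermartingale by Hoeffding's lemma, and the maximal inequality applies. In this subsection, ``the past'' includes the current credits.

\begin{lemma}\label{lem:speed}
Consider a slot with margin $\eps$ and live mean $v$.
\begin{enumerate}
\item[(i)] Starting from zero credit, the expected number of idle uses before the $N$th live use is at most $\frac4\eps\big(N(b-v)_++2\sqrt N\big)$.
\item[(ii)] If $v=b+d$ with $d>0$, then from any credit the total number $D$ of future idle uses satisfies $\E D\le1/(\eps d)$.
\item[(iii)] In the setting of (ii), let $W$ be the number of further uses until some block of consecutive new ratings first has $\sum(Z-b)\ge1/\eps$. Then $\E W\le3/(\eps d)$, and the probability that any use after the $W$th is idle is at most $5\eps/d$.
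\end{enumerate}
\end{lemma}

\begin{proof}
Idle spells have geometric lengths with mean $1/\eps$, independently of the trials.

(i) Under the monotone coupling of ratings, increasing $v$ can only lengthen each trial. We may therefore assume $v\le b$, so that trials are finite and i.i.d. Define the loss of a trial as $\Lambda=\sum(b-Z)$ over its ratings. It equals the initial credit $U\le1-b$ plus the final overshoot below zero, which is less than $b$. So $\Lambda\le1$.

We first show that $\E\Lambda\ge1/4$. Let $J$ be the number of ones before the first zero of the trial, and let $V=U+J(1-b)$. If $V\le b$, the trial ends at that zero with overshoot $b-V$. Hence $\Lambda\ge U+(b-V)_+$. Since $J$ is stochastically increasing in $v$, it suffices to bound $\E(b-V)_+$ for $v=b$. In that case the density of $V$ at $x\in(k(1-b),(k+1)(1-b)]$ is $b^k\ge b^{x/(1-b)}\ge e^{-x/b}$, using $\ln b\ge-(1-b)/b$. Thus
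\[
\E\Lambda\ge\frac{1-b}2+\int_0^b(b-x)e^{-x/b}\,dx=\frac{1-b}2+\frac{b^2}e\ge\frac{1-b}2+\frac{b^2}4\ge\frac14 .
\]

Let $K\le N$ be the index of the trial containing the $N$th live use. It is a stopping time for the sequence of trials. The total loss of the first $K-1$ trials is $\sum_{k\le q}(b-\xi_k)$ for some $q<N$, where the $\xi_k$ are the live ratings. Wald's identity and Doob's $L^2$ inequality give
\[
\frac{\E K}4\le1+\E\max_{0\le q\le N}\sum_{k\le q}(b-\xi_k)\le1+N(b-v)+\sqrt N .
\]
The expected number of idle uses in question is $\E K/\eps$, which proves (i).

(ii) Let $S_k=\sum_{q\le k}(\xi_q-b)$ and $f_k=\P(S_1,\dots,S_k>0)$. Reversing the order of the increments gives $f_k=\P(S_k>\max_{0\le q<k}S_q)$. Each new maximum exceeds the previous one by at most one, so
\[
Nd\le\E\max_{0\le k\le N}S_k\le\sum_{k=1}^Nf_k\qquad\text{for all }N.
\]
The sequence $f_k$ is nonincreasing, so its limit is at least $d$. Each new trial therefore lasts forever with probability at least $d$, and the expected number of idle spells is at most $1/d$.

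(iii) Let $Y_k$ be the sum of $Z-b$ over the next $k$ uses. Subtracting $d$ times the number of live uses from $Y_k$ gives a martingale, and $Y_{k\wedge W}\le1/\eps+1\le2/\eps$. By optional stopping and monotone convergence, the expected number of live uses up to $W$ is at most $2/(\eps d)$. Adding $\E D$ bounds $\E W$.

Let $M_k$ be the part of $Y_k$ contributed by idle uses. It is a martingale with $\E M_k^2\le\E D/4$. By Kolmogorov's inequality,
\[
\P\Big(\sup_k|M_k|>\frac1{4\eps}\Big)\le4\eps^2\,\E D\le\frac{4\eps}d .
\]
If $|M_k|\le1/(4\eps)$ for all $k\le W$, the live uses in the block that defines $W$ contribute at least $1/(2\eps)$. An idle use never lowers the credit, and a live use changes it by at least $Z-b$. The credit after use $W$ is then at least $1/(2\eps)$. By the strong Markov property and Eq.~\eqref{eq:ville}, it later reaches zero with probability at most $e^{-4d/\eps}\le\eps/d$.
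\end{proof}

\begin{lemma}\label{lem:attempt}
Consider an attempt on arm $i$ at scale $s\in[4\eps,1]$ with sponsor $j$.
\begin{enumerate}
\item[(i)] If $\mu_i=\mu^*$, then given the past at the end of part (a), arm $i$ is dismissed with probability at most $\eps/s$.
\item[(ii)] If $\mu_j\ge b+4s$, then given the past at the start of the attempt, arm $i$ is resolved with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\ell\ge2$ and $n\ge100/(\eps s)$. The live ratings of the two arms in part (c) may be taken as initial segments of two independent i.i.d.\ sequences.

(i) Since $\mu^*\ge b$, Eq.~\eqref{eq:ville} with $d=s\ell$ and $h=1/s$ bounds the probability of dismissal in (b) by $e^{-8\ell}$. Since $\mu^*\ge\mu_j$, Hoeffding's inequality for $2N$ variables bounds that in (c) by $e^{-Ns^2}\le e^{-\ell}$. The sum is at most $1/\ell^2=\eps/s$.

(ii) There are three cases.

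\emph{Case $\mu_i\ge b+s$.} By Lemma~\ref{lem:speed}(iii) and Markov's inequality, the slot fails to be warm after (a) with probability at most $3/(\eps sn)\le0.03$.

\emph{Case $x:=b-\mu_i\ge2s\ell$.} Let $q=\lceil4/(sx)\rceil\le5/(sx)$. Since $x\ge4s\ge16\eps$, we have $2\sqrt q\le3/s$ and $q\le1/(\eps s)$. By Lemma~\ref{lem:speed}(i), the expected number of uses needed in (b) to obtain $q$ live ratings is at most
\[
q+\frac4\eps\left(\frac5s+\frac3s\right)\le\frac{33}{\eps s}.
\]
So $n$ uses fail to produce them with probability at most $0.33$. The sum $\sum_{k\le q}(b-s\ell-\xi_k)$ has mean at least $qx/2$, while $1/s\le qx/4$. By Hoeffding's inequality it is below $1/s$ with probability at most $e^{-qx^2/8}\le e^{-x/(2s)}\le e^{-2}$. Finally, $0.33+e^{-2}<1/2$.

\emph{Case $b-2s\ell<\mu_i<b+s$.} Here $i\ne j$. The weight $\eta=1/(2\ell)$ is at most $1/4$, so the slot in (c) has live mean at least $b+\frac34\cdot4s-s=b+2s$. By Lemma~\ref{lem:speed}(ii), it has at most $1/(2\eps s)$ idle uses in expectation. The expected number of live uses needed to obtain $N$ ratings from each arm is at most
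\[
\frac N\eta+\frac N{1-\eta}\le4\ell N\le\frac{8\ell^2}{s^2}=\frac8{\eps s}.
\]
So $n$ uses fail to suffice with probability at most $0.085$. Since $\mu_j-\mu_i\ge3s$, the difference of the averages is below $s$ with probability at most $e^{-4Ns^2}\le e^{-8}$.
\end{proof}

\begin{lemma}\label{lem:phase}
For $\eps\in(0,1]$ and $H=\lceil m/\eps^2\rceil$, the first $H$ steps of Algorithm~\ref{alg:crp} satisfy
\[
\E\sum_{t=1}^H(\mu^*-\mu_{I_t})\le\frac{Cm}\eps .
\]
\end{lemma}

\begin{proof}
Here $t$ counts steps, and we let the algorithm run indefinitely with every agent following. Eq.~\eqref{eq:phaseic} holds at every step. Note that $H\le2m/\eps^2$. If $\eps\ge b$, the claim follows from Eq.~\eqref{eq:inf}. If $\Delta<160\eps$, Eq.~\eqref{eq:phaseic} bounds the regret by $161\eps H$. So assume $\eps<b$ and $\Delta\ge160\eps$, and fix a best arm $i^*$.

\emph{INF on the slots.} Consider $h$ steps of a fresh copy of INF. Let $F$ be the event that the trajectory of slot $i^*$ has an idle use among the entries not yet read when the copy starts. Apply Eq.~\eqref{eq:inf} with $z_{i,t}$ equal to the next unread rating of slot $i$. This is a function of the trajectories and the past choices of INF, as required. Given the past at step $t$, the variable $z_{i^*,t}$ has mean $\mu^*$ if slot $i^*$ has positive credit and mean $b$ otherwise. Hence
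\begin{equation}\label{eq:infslots}
\E\sum_{t=1}^h(\mu^*-\mu_{I_t})\le5\sqrt{mh}+\Delta h\,\P(F),
\end{equation}
where the sum runs over the steps of this copy. The same holds conditionally on the past at any time up to its start.

\emph{A good stage usually ends the screening.} Call an iteration of the while loop a stage, and call it good if $s\le\Delta/20$. Condition on the past at the start of a good stage. Slot $i^*$ is used $n$ times before INF starts, so Lemma~\ref{lem:speed}(iii) gives
\[
\Delta\,\P(F)\le\frac3{\eps n}+5\eps\le0.03s+1.25s .
\]
Also $5/\sqrt n\le\sqrt{\eps s}/2\le s/4$. By Eq.~\eqref{eq:infslots} with $h=mn$, the expected regret in the random step that defines the sponsor is at most $2s$. That step serves arm 1 or arm $j$. If $\mu_j<b+4s$, its regret is at least $\Delta-4s\ge16s$. Thus $\P(\mu_j<b+4s)\le1/8$.

If $\mu_j\ge b+4s$, each attempt resolves a new arm with conditional probability at least $1/2$, by Lemma~\ref{lem:attempt}(ii). The expected number of attempts is then at most $2m$, and all $16m$ are used with probability at most $1/8$. So a good stage leaves an unresolved arm with conditional probability at most $1/4$.

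\emph{Regret during screening.} Let $\sigma$ be the number of screening steps. Let $s_0$ be the largest power of two not exceeding $\Delta/20$, so that $s_0>\Delta/40\ge4\eps$. The stage at scale $s$ has at most $2mn+48mn\le5050m/(\eps s)$ steps. The stage at scale $2^{-k}s_0$ is reached with probability at most $4^{-k}$. Hence
\[
\E\sigma\le\frac{5050m}{\eps s_0}\Big(2+\sum_{k\ge1}2^k4^{-k}\Big)\le\frac{Cm}{\eps\Delta}.
\]
The event $\{t\le\sigma\}$ is determined by $\EE_t$. By Eq.~\eqref{eq:phaseic}, the regret during screening is at most $(\Delta+\eps)\E\sigma\le Cm/\eps$.

\emph{Regret after screening.} For the final copy of INF, the event $F$ implies one of the following three events.
\begin{enumerate}
\item The screening ends with an unresolved arm. Let $k$ be the number of powers of two in $[4\eps,s_0]$, so that $2^{-k}s_0<4\eps$. All $k$ good stages must fail, which has probability at most $4^{-k}\le2^{-k}\le160\eps/\Delta$.
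\item Arm $i^*$ is dismissed. Let $W$ be the first use at which the trajectory of slot $i^*$ is warm. An attempt on $i^*$ that proceeds beyond (a) has read $n$ new entries of this trajectory, all before the $W$th. By Lemma~\ref{lem:attempt}(i), it dismisses $i^*$ with conditional probability at most $\eps/s\le\eps^2n/100$. Summing over these attempts and using Lemma~\ref{lem:speed}(iii), the total probability is at most $\eps^2\E W/100\le\eps/\Delta$.
\item The trajectory of slot $i^*$ has an idle use after it becomes warm. By Lemma~\ref{lem:speed}(iii), this has probability at most $5\eps/\Delta$.
\end{enumerate}
Thus $\P(F)\le166\eps/\Delta$. By Eq.~\eqref{eq:infslots}, the $H$ steps after screening have regret at most $5\sqrt{mH}+166\eps H\le Cm/\eps$. Every step has nonnegative regret, so adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
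Refusals and guarded rounds delay the steps of a phase but do not change them. The steps executed in phase $r$ therefore form an initial segment of the first $\lceil m/\eps_r^2\rceil$ steps of Algorithm~\ref{alg:crp}. By Lemma~\ref{lem:phase}, they contribute at most $Cm/\eps_r$ to $R_T$.

If round $T$ lies in phase $r$, summing the geometric series gives $R_T\le2Cm/\eps_r$. For $r=0$ this is $2Cm/\eps_0$. For $r\ge1$ we have $T\ge m/\eps_{r-1}^2$, and so $m/\eps_r\le2\sqrt{mT}$. Each guarded round adds at most $\Delta$. With $\eps_0=\lambda$, all agents follow CRP by Theorem~\ref{thm:ic}, and so $\bar R_T=R_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transparent}}

\begin{proof}
Let arm 1 be Bernoulli with mean $b$ in cases (i) and (ii), and constantly equal to $b$ in case (iii). For $\delta\in(0,1]$, let $\P_\delta$ be the law when all other arms are Bernoulli with mean $\delta$ and every agent follows. Let $h$ list the rewards before round $t$, together with the indicators $\mathbf 1\{I_u=1\}$ for $u<t$. In each of the three cases the message determines $h$. By the tower property,
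\[
c_*\le\E_\delta[X_{I_t,t}\mid h]\le b\,\P_\delta(I_t=1\mid h)+\delta .
\]
Given the designer's internal randomness, the probability of $h$ is a product of two factors. The first indicates that her choices are consistent with $h$, and does not depend on $\delta$. The second is the likelihood of the rewards, which depends only on $h$ and $\delta$. Hence $\P_\delta(I_t=1\mid h)$ is the same for all $\delta$ under which $h$ is possible.

Every $h$ that is possible for $\delta=1$ is possible for all $\delta>0$. Letting $\delta\to0$ in the display gives $\P_1(I_t=1\mid h)\ge c_*/b$. Under $\P_1$, each round therefore has regret at least $(1-b)c_*/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the change of measure from \cite{auer,wu}. The policy and the prior determine the agents' rules, and together they form one bandit algorithm that may skip rounds.

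For $d\in(0,1/8]$, let $\P_0$ correspond to the binary instance in which arms $2,\dots,m$ have mean $b-d$. For $i\ge2$, let $\P_i$ raise the mean of arm $i$ to $b+d$. Fix $n\le T$, and let $N_i$ count the accepted recommendations of arm $i$ in the first $n$ rounds. The divergence between the two laws of these rounds is
\[
\E_0[N_i]\,\mathrm{kl}(b-d,b+d)\le\frac{4d^2\,\E_0N_i}{(b+d)(1-b-d)}\le37d^2\,\E_0N_i .
\]
If this is at most $1/2$, Pinsker's inequality gives $\E_iN_i\le\E_0N_i+n/2$. Under $\P_i$, each round not counted by $N_i$ costs at least $d$. Consequently,
\begin{equation}\label{eq:com}
\E_0N_i\le\min\left\{\frac n4,\frac1{74d^2}\right\}\quad\Longrightarrow\quad\bar R_T\ge\frac{dn}4\ \text{ under }\P_i .
\end{equation}

First take $n=T$ and $d=\frac18\min\{1,\sqrt{m/T}\}$. If $\bar R_T<dT/4$ under $\P_0$, then some $i\ge2$ has $\E_0N_i\le T/(4(m-1))\le\min\{T/4,T/(2m)\}$. Since $d^2T/(2m)\le1/128$, Eq.~\eqref{eq:com} applies. In either case, some instance has $\bar R_T\ge\min\{T,\sqrt{mT}\}/32$. This proves the theorem when $m/\lambda<320$.

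Now suppose $m/\lambda\ge320$. Take $d=1/8$ and $n=\min\{T,\lfloor m/(100\lambda)\rfloor\}$. By Eq.~\eqref{eq:ic}, the variable $y_t(\mu_{I_t}-c_t)$ has nonnegative expectation under the prior. It is at most one, and the prior gives mass at least $1-\lambda\ge1/4$ to the instance of $\P_0$. Therefore
\[
-4\lambda\le\E_0[y_t(\mu_{I_t}-c_t)]\le\lambda-\tfrac18\P_0(y_t=1,\ I_t\ne1).
\]
Summing over $t\le n$ gives $\sum_{i\ge2}\E_0N_i\le40\lambda n$. So some $i\ge2$ has $\E_0N_i\le80\lambda n/m\le\min\{n/4,0.8\}$. Since $0.8<64/74$, Eq.~\eqref{eq:com} yields
\[
\bar R_T\ge\frac n{32}\ge\frac1{32}\min\left\{T,\frac m{200\lambda}\right\}.
\]
The larger of the two lower bounds has the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:private}}

\begin{proof}
(i) The incentive statement follows from Theorem~\ref{thm:ic}. Theorem~\ref{thm:regret} gives $R_T\le C(\sqrt{mT}+m)$, which suffices for $T\ge m$. For $T<m$ we have $R_T\le T\le\sqrt{mT}$.

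(ii) Ending a phase early is a decision based on the public record, so Eq.~\eqref{eq:phaseic} holds for MCRP. The accepted rounds of phase $r$ contribute at most $Cm/\eps_r$ to $\bar R_T$, by Lemma~\ref{lem:phase}. Its refusals contribute at most $\lceil m/\eps_r\rceil\le2m/\eps_r$.

Fix $\lambda\in(0,1]$, and let $A=\max\{\sqrt{mT},m/\lambda,N_T(\lambda)\}$. We claim that every phase $r$ completed by round $T$ has $m/\eps_r\le A$. This is clear if $\eps_r>\lambda$. If the phase ran its full length, then $m/\eps_r^2\le T$, and so $m/\eps_r\le\sqrt{mT}$. In the remaining case, $\eps_r\le\lambda$ and at least $m/\eps_r$ agents declined. By Eq.~\eqref{eq:phaseic}, each of them has $c_t>b-\eps_r\ge b-\lambda$, and so $m/\eps_r\le N_T(\lambda)$.

It follows that every phase begun by round $T$ has $m/\eps_r\le2A$; for phase 0 this holds because $m\le m/\lambda$. The number $A$ is deterministic, so summing the geometric series over these phases gives $\bar R_T\le CA$. Taking the infimum over $\lambda$ completes the proof.
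\end{proof}

\end{document}
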